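# LOCALITY OF THE EFFICIENCY ORDERING FOR SAMPLERS OF SPATIALLY MIXING MARKOV RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We compare continuous time samplers that make local updates, at bounded rates, to a Markov random field on $n$ sites of $\mathbb Z^d$. The field has bounded finite-range interactions and strong spatial mixing, and each sampler's Dirichlet form dominates a fixed multiple of that of the Gibbs sampler. For reversible samplers, an ordering of asymptotic variances for functions of cubes of side $L$ extends to all functions up to a factor $1+C/L$, uniformly in $n$, and the rate $1/L$ is sharp. Without reversibility a single cube is not enough, but functions of polynomially many (in $1/\epsilon$) coordinates determine the ordering up to $1+\epsilon$. For reversible samplers with finitely many values per site, the worst-case relative efficiency and the spectral gap can be computed to any fixed relative accuracy in time linear in $n$. Deciding the ordering to inverse polynomial accuracy is QMA-complete, already for a uniform target on a line.

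*Key words and phrases:* Asymptotic variance, covariance ordering, Gibbs sampler, MCMC, spectral gap, strong spatial mixing.

## 1. Introduction

Markov chain Monte Carlo (MCMC) estimates the mean of a function $f$ under a distribution $\pi$ by averaging $f$ along a chain that leaves $\pi$ invariant. The error is usually measured by the asymptotic variance, and one chain is called more efficient than another if its asymptotic variance is no larger for any $f\in L^2(\pi)$. For reversible chains, Peskun (1973) and Tierney (1998) gave a sufficient condition. Mira and Geyer (1999) and Mira and Leisen (2009) gave a necessary and sufficient one, the covariance ordering: the difference of the two kernels, or generators, must be a positive operator. Mira and Leisen motivate the comparison over all functions by Bayesian image reconstruction, where a great many expectations are wanted at once. For a binary image with $n$ pixels, however, the criterion concerns a matrix of order $2^n$. Can it be checked? And which functions have to be examined?

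The available tools are one-sided, or lose constant factors. Neal and Rosenthal (2024) and Salmon and Rosenthal (2024) show that two mixtures are ordered when their components are. Path comparisons (Diaconis and Saloff-Coste (1993)) bound the relative efficiency from above. Under strong spatial mixing the spectral gap of the Gibbs sampler is known up to a constant (Stroock and Zegarlinski (1992), Martinelli (1999)), and finite-size criteria such as that of Knabe (1988) bound gaps from below. For general chains, even rough estimation of the convergence time is computationally hard (Bhatnagar, Bogdanov and Mossel (2011)). We know of no earlier result that determines the relative efficiency of two lattice samplers up to a factor arbitrarily close to one from tests of bounded size.

We prove such a result for local samplers of fields on $\mathbb Z^d$ with bounded finite-range interactions and strong spatial mixing. Section 2 treats reversible samplers. If one is more efficient than another for functions of cubes, then the two are ordered cube by cube, once Gibbs updates are added near the boundary of each cube. In this sense the componentwise criterion of Neal and Rosenthal is also necessary. For samplers that dominate a multiple of the Gibbs sampler, it follows that functions of cubes of side $L$ determine the relative efficiency and the spectral gap up to a factor $1+C/L$. Section 3 keeps the domination assumption and drops reversibility. The covariance ordering then no longer characterizes efficiency, and a bounded number of cubes has to replace the single cube. Section 4 gives, for reversible samplers on finite spaces, a linear time approximation algorithm and a hardness result for high accuracy. Systematic scans, unbounded interactions and hard constraints are not covered.

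Cutting a lattice along a randomly shifted grid is a standard device (Baker (1994)), used for ground state energies by Bansal, Bravyi and Terhal (2009). There the error may be proportional to $n$. An ordering needs an error proportional to the Dirichlet form of the function at hand, which may be $n$ times smaller. We obtain this from an orthonormal basis of $L^2(\pi)$ that behaves like a product basis. The approach borrows from the stability theory of quantum spin systems (Hastings and Wen (2005), Michalakis and Zwolak (2013)), but assumes no knowledge of it.

## 2. Ordering Reversible Local Samplers

Let $\Lambda\subset\mathbb Z^d$ have $n$ sites, and let $|i-j|$ be the maximum-norm distance. Write $B(i,s)$ for the sites of $\Lambda$ within distance $s$ of $i$, and $S^s$ for those within distance $s$ of a set $S$. Each site carries a standard Borel probability space $(\Omega_i,\nu_i)$, with $\nu_i$ not a point mass, and $\nu=\bigotimes_i\nu_i$. All Hilbert spaces are real.

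### 2.1. Fields and samplers

**Definition 1.** A distribution $\pi(dx)=p(x)\nu(dx)$ is a *mixing field*, with parameters $r\in\{1,2,\dots\}$, $M$ and $a>0$, if the following hold.

1. $p\propto\exp(-\sum_{i\in\Lambda}\Phi_i)$, where $\Phi_i$ depends only on $x_{B(i,r)}$ and $|\Phi_i|\le M$.
2. Whenever $i\notin S$ and two configurations on $S$ agree on $S\cap B(i,s)$, the two conditional laws of $x_i$ given these configurations are within $Me^{-as}$ in total variation.

The second condition is strong spatial mixing. Given the first, it holds (with a larger $M$) if $d=1$ or if the interactions are weak. By Ding, Song and Sun (2023) it holds for the ferromagnetic Ising model at every temperature above the critical one, uniformly over external fields. The fields can be absorbed in the $\nu_i$. So the posterior of a binary image under such a prior, with independent noise at each pixel, is covered whatever the data.

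Coupling one site at a time extends the condition to sets. If $F\cap S=\emptyset$ and $x,x'$ agree on $S\cap F^s$, then the conditional laws of $x_F$ satisfy
$$\|\pi_F(\cdot\mid x_S)-\pi_F(\cdot\mid x'_S)\|_{TV}\le |F|\,Me^{-as}.\tag{2.1}$$

Let $\Gamma_Sf=E_\pi(f\mid x_{\Lambda\setminus S})$ be the Gibbs update of the block $S$. Put $D_j=I-\Gamma_{\{j\}}$ and $D=\sum_jD_j$, so that $G_0=-D$ generates the Gibbs sampler.

**Definition 2.** A *local sampler* is a generator $G=\sum_{i\in\Lambda}(K_i-I)$, where $K_i$ is a $\pi$-invariant Markov kernel that changes only $x_{B(i,r)}$, by a rule that depends only on $x_{B(i,3r)}$. It is *reversible* if each $K_i$ is. It is *$\theta$-elliptic*, for $\theta>0$, if $\langle f,-Gf\rangle\ge\theta\langle f,Df\rangle$ for all $f\in L^2(\pi)$.

Block Gibbs samplers whose $i$th block contains $i$ are elliptic. So are the single-site Metropolis sampler with proposals $\nu_i$, and any sampler in which each $K_i$ is a Gibbs update of $x_i$ with probability at least $\theta$.

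Throughout, $\pi$ is a mixing field. The letters $C,c,\mu$ denote positive constants that may change from line to line. They depend only on $d,r,M,a$, and on $\theta$ when ellipticity is assumed. They never depend on $\Lambda$ or on the $\nu_i$.

Let $v(f,G)=\lim_{t\to\infty}t^{-1}\mathrm{Var}\int_0^tf(X_s)\,ds$ in stationarity, and let $\bar f=f-\pi(f)$. For reversible $G$ (Kipnis and Varadhan (1986)),
$$v(f,G)=2\sup_{g}\{2\langle\bar f,g\rangle-\langle g,-Gg\rangle\}.\tag{2.2}$$
The random-scan kernel $P=n^{-1}\sum_iK_i$ has asymptotic variance $v(f,P)=n\,v(f,G)-\mathrm{Var}_\pi f$. Every ratio of variances below is therefore also a ratio of the quantities $v(f,P)+\mathrm{Var}_\pi f$ in discrete time.

**Definition 3.** For reversible generators, $G$ dominates $G'$ in the *covariance ordering*, $G\succeq_CG'$, if $G'-G$ is a positive operator.

### 2.2. Locality of the covariance ordering

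Let $\mathcal F_L$ be the set of $f\in L^2(\pi)$ that depend only on the coordinates in some cube of side $L$. For a cube $W\subset\mathbb Z^d$ of side $L$, let $W^+$ be the concentric cube of side $3L$. Let $\partial_W(j)$ be the distance from $j$ to $\mathbb Z^d\setminus W$ if $j\in W$, and to $W$ otherwise. When a cube is used as a set of coordinates, it is intersected with $\Lambda$. Put $G_W=\sum_{i\in W}(K_i-I)$.

**Theorem 1.** *Let $G,G'$ be reversible local samplers of a mixing field, and let $L\ge8r$. Suppose $v(f,G)\le v(f,G')$ for all $f\in\mathcal F_{4L}$. Then the following hold.*

1. *For every cube $W$ of side $L$,*
$$G_W+C\sum_{j\in W^+}e^{-\mu\partial_W(j)}(\Gamma_{\{j\}}-I)\ \succeq_C\ G'_W .$$
2. *$G+(C/L)G_0\succeq_CG'$. Hence $v(f,G+(C/L)G_0)\le v(f,G')$ for all $f\in L^2(\pi)$.*

Both generators in the first statement move only coordinates in $W^+$. That statement thus compares two small chains under each boundary condition, and needs no normalizing constant of $\pi$.

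The proof requires several lemmas. The first uses the same test function as the proof of Theorem 11 of Mira and Leisen (2009).

**Lemma 1.** *Let $G,G'$ be reversible local samplers and $t>0$. If $v(f,G)\le t\,v(f,G')$ for all $f\in\mathcal F_{L+8r}$, then $\langle g,-G'g\rangle\le t\langle g,-Gg\rangle$ for all $g\in\mathcal F_L$.*

**Proof.** The function $f=-G'g$ lies in $\mathcal F_{L+8r}$, and $v(f,G')=2\langle g,-G'g\rangle$. Inserting $tg$ in (2.2) gives
$$2t\langle g,-G'g\rangle-t^2\langle g,-Gg\rangle\le\tfrac12v(f,G)\le t\langle g,-G'g\rangle .\qquad\square$$

The next lemma is standard. We recall the argument of Dyer, Sinclair, Vigoda and Weitz (2004), since our spaces $\Omega_i$ are general.

**Lemma 2.** *For every $S\subset\Lambda$, $\;I-\Gamma_S\le C\sum_{j\in S}D_j$.*

**Proof.** Fix the coordinates outside $S$. Let $K$ be the average of $\Gamma_{Q\cap S}$ over the $m'$ cubes $Q$ of side $m$ that meet $S$. Consider two configurations that differ only at $k\in S$.

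Each of the $m^d$ cubes containing $k$ removes the disagreement. At most $Cm^{d-1}$ other cubes have a conditional law that depends on $x_k$. For these, (2.1) with $F=(Q\cap S)\setminus B(k,s)$ gives a coupling with at most $(2s+1)^d+m^{2d}Me^{-as}$ new disagreements on average. This is at most $C(\log m)^d$ for a suitable $s$.

For a large constant $m$, therefore, $K$ contracts Lipschitz constants for the Hamming distance by the factor $1-1/m'$. Bounded functions are Lipschitz and dense, so the spectral theorem gives $K\le1-1/m'$ on centred functions. Thus $I-\Gamma_S\le\sum_Q(I-\Gamma_{Q\cap S})$. On $Q\cap S$ the conditional density is bounded above and below by constants, so the Efron–Stein inequality gives $I-\Gamma_{Q\cap S}\le C\sum_{j\in Q\cap S}D_j$. Sum over $Q$. $\square$

Put $\psi=\sqrt p$. From now on we transport operators from $L^2(\pi)$ to $L^2(\nu)=\bigotimes_iL^2(\nu_i)$ by the isometry $f\mapsto f\psi$, and keep their names. An operator is *supported in* $S$ if it has the form $X_S\otimes I$. The density ratio for a change of $x_{B(i,r)}$ involves only $x_{B(i,3r)}$, so $K_i$ is supported in $B(i,3r)$. Also, $\psi$ is a function of $x_{S^{2r}}$ times a function of $x_{\Lambda\setminus S}$. Hence
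$$X\text{ supported in }S\quad\Longrightarrow\quad (X\psi)/\psi\ \text{ depends only on }x_{S^{2r}}.\tag{2.3}$$

Let $\Pi_S$ denote integration of $x_S$ against $\nu$, and put $N_j=I-\Pi_{\{j\}}$ and $N=\sum_jN_j$. These are the operators $\Gamma_S,D_j,D$ of the product measure.

For an operator $X$, let $T_SX$ be the compression of $X$ to the functions that do not depend on $x_S$, tensored with the identity on $S$. The map $T_S$ is a contraction, does not enlarge supports, and equals $\prod_{j\in S}T_{\{j\}}$. With $[X,Y]=XY-YX$, put
$$\delta_j(X)=\sup\{\|[X,Y]\|:\ Y\text{ supported in }\{j\},\ \|Y\|\le1\}.$$
The following is known; see Nachtergaele, Scholz and Werner (2013).

**Lemma 3.** *$\|X-T_SX\|\le2\sum_{j\in S}\delta_j(X)$. Hence $\|[X,Y]\|\le4\|Y\|\sum_{j\in S}\delta_j(X)$ if $Y$ is supported in $S$.*

**Proof.** Fix an orthonormal basis of $L^2(\nu_j)$. Average $Y^*XY$ over the signed permutations $Y$ of its first $m$ elements, and let $X'$ be a weak limit point as $m$ increases to the dimension. Then $\|X-X'\|\le\delta_j(X)$. Moreover $X'$ commutes with all matrix units at $j$, so $T_{\{j\}}X'=X'$. This gives the first claim for $S=\{j\}$, and telescoping gives it in general. The second follows since $T_SX$ commutes with $Y$. $\square$

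We now construct the basis. It comes from sampling the sites in sequence, as in the state preparation of Grover and Rudolph (2002). The sites are taken by well separated classes, as in distributed sampling (Feng and Yin (2018)). The conclusion is an estimate of the type of Lieb and Robinson (1972).

**Lemma 4.** *There is an orthogonal operator $V$ on $L^2(\nu)$ with $V1=\psi$ and the following property. If $X$ is supported in $S$ and $s\ge0$, then each of $V^*XV$ and $VXV^*$ is within $C|S|e^{-\mu s}\|X\|$ of an operator supported in $S^s$ with norm at most $\|X\|$.*

**Proof.** Colour the sites by their residues modulo an integer $b$, to be chosen. Number them $1,\dots,n$ so that each of the $b^d$ colours is consecutive.

For a unit vector $w\ge0$ in $L^2(\nu_i)$, let $R(w)$ be twice the projection on $1+w$, minus the identity. This is a symmetric orthogonal operator with $R(w)1=w$, and $\|R(w)-R(w')\|\le C\|w-w'\|$. Let $p_i(\cdot\mid x_{<i})$ be the conditional density of $x_i$ given the earlier sites. Let $U_i$ act on coordinate $i$ as $R(\sqrt{p_i(\cdot\mid x_{<i})})$, for each fixed value of the other coordinates. Then $V=U_n\cdots U_1$ is orthogonal and $V1=\prod_i\sqrt{p_i}=\psi$.

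Define $U_i^{(s)}$ in the same way, with the earlier coordinates outside $B(i,s)$ replaced by fixed values. It is supported in $B(i,s)$. The squared $L^2$ distance between square roots of densities is at most their $L^1$ distance, so spatial mixing gives $\|U_i-U_i^{(s)}\|\le Ce^{-as/2}$.

Let $Y$ be supported in $\{j\}$ with $\|Y\|\le1$. Put $Y_{-1}=Y$ and $Y_s=U_i^{(s)}YU_i^{(s)}$. The difference $Y_s-Y_{s-1}$ vanishes for $s<|i-j|$. Otherwise it is supported in $B(i,s)$ and has norm at most $Ce^{-as/2}$. For any operator $X$ we have $\|[U_iXU_i,Y]\|=\|[X,U_iYU_i]\|$, so Lemma 3 yields
$$\delta_j(U_iXU_i)\le\delta_j(X)+C\sum_{s\ge|i-j|}e^{-as/2}\sum_{k\in B(i,s)}\delta_k(X).$$
With $u_i(j)=e^{-a|i-j|/4}$, this gives the entrywise inequality of vectors
$$\delta(U_iXU_i)\le(I+C_0u_iu_i^T)\,\delta(X),$$
where $C_0$ does not depend on $b$.

Give nonnegative matrices indexed by sites the submultiplicative norm $\max_j\sum_kZ(j,k)e^{a|j-k|/16}$. Fix a colour. Let $\mathsf U$ have columns $u_i$ for the sites $i$ of that colour, and let $Z(i,i')=C_0u_i^Tu_{i'}$ for distinct such sites, with $Z(i,i)=0$. Expanding the product over the colour, in either order, gives
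$$\prod_i(I+C_0u_iu_i^T)\le I+C_0\,\mathsf U\Big(\sum_{m\ge0}Z^m\Big)\mathsf U^T$$
entrywise. Here $Z(i,i')\le Ce^{-a|i-i'|/8}$ and $i-i'\in b\mathbb Z^d$, so $Z$ has norm at most $1/2$ when $b$ is a large constant. The product over one colour then has bounded norm, and so has the product over all $b^d$ colours. Hence
$$\delta_j(V^*XV)+\delta_j(VXV^*)\le C\sum_ke^{-a|j-k|/16}\delta_k(X).$$
If $X$ is supported in $S$, then $\delta_k(X)\le2\|X\|1_S(k)$. Apply $T_{\Lambda\setminus S^s}$ and Lemma 3. $\square$

For a positive operator $B$, write $X\lhd B$ if
$$|\langle g,Xg'\rangle|\le\langle g,Bg\rangle^{1/2}\langle g',Bg'\rangle^{1/2}\qquad\text{for all }g,g'.$$
Such relations can be added, by the Cauchy–Schwarz inequality. For self-adjoint $X$ they imply $\pm X\le B$.

Say that $X$ is *concentrated at $i$ with size $\eta$* if $\|X\|\le\eta$ and, for each $s\ge0$, $X$ is within $\eta e^{-\mu s}$ of an operator supported in $B(i,s)$. The next lemma turns a bound in norm into a bound by Dirichlet forms. It is modelled on the relative bounds of Michalakis and Zwolak (2013).

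**Lemma 5.** *Let $X$ be concentrated at $i$ with size $\eta$. If $X\psi=X^*\psi=0$, then $X\lhd C\eta\sum_je^{-\mu|i-j|}D_j$. If $X1=X^*1=0$, then $X\lhd C\eta\sum_je^{-\mu|i-j|}N_j$.*

**Proof.** The second claim is the first one for $\pi=\nu$. Write $\Gamma^s=\Gamma_{B(i,s)}$. We show first that
$$\|X\Gamma^s\|\le C\eta e^{-\mu s}.\tag{2.4}$$
We may assume $s\ge4r$. Let $t=\lfloor s/2\rfloor$, and take $Y$ supported in $B(i,t)$ with $\|X-Y\|\le\eta e^{-\mu t}$. Let $F$ be the conditional expectation of $(Y\psi/\psi)^2$, under $\pi$, given the coordinates outside $B(i,t)$.

If $\phi$ is a function of those coordinates, then $\|Y(\phi\psi)\|^2=E_\pi(\phi^2F)$. It follows that $0\le F\le\|Y\|^2\le4\eta^2$ and $E_\pi F=\|Y\psi\|^2\le\eta^2e^{-2\mu t}$. By (2.3) and the Markov property, $F$ depends only on $x_{B(i,t+2r)}$. So (2.1) gives
$$E_\pi(F\mid x_{\Lambda\setminus B(i,s)})\le E_\pi F+C\eta^2e^{-\mu s}.$$
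The range of $\Gamma^s$ consists of the vectors $\phi\psi$ with $\phi$ a function of $x_{\Lambda\setminus B(i,s)}$. Thus $\|Y\Gamma^s\|\le C\eta e^{-\mu s}$, which proves (2.4). The same bound holds for $X^*$.

Put $\Delta_0=I-\Gamma^0$ and $\Delta_s=\Gamma^{s-1}-\Gamma^s$. These are orthogonal projections that sum to the projection on $\psi^\perp$. So $X=\sum_{s,s'}\Delta_sX\Delta_{s'}$, and (2.4) gives $\|\Delta_sX\Delta_{s'}\|\le C\eta e^{-\mu(s+s')}$. By the Cauchy–Schwarz inequality, $X\lhd C\eta\sum_se^{-\mu s}\Delta_s$. Finally, $\Delta_s\le I-\Gamma^s\le C\sum_{j\in B(i,s)}D_j$ by Lemma 2. $\square$

**Corollary 1.**

1. *$VN_jV^*\le C\sum_ke^{-\mu|j-k|}D_k$, and $cN\le V^*DV\le CN$.*
2. *If a unit vector $u\in L^2(\nu)$ depends only on $x_S$, and $s\ge2r$, then $\|Vu-f\psi\|\le C|S|e^{-\mu s}$ for some function $f$ of $x_{S^s}$ with $\|f\psi\|\le1$.*

**Proof.** For the first part, apply Lemmas 4 and 5 to $VN_jV^*$ and to $V^*D_jV$, and sum over $j$. For the second, write $u=Y1$, where $Yg=u\,\Pi_Sg$ is supported in $S$ and has norm one. Then $Vu=VYV^*\psi$. Approximate $VYV^*$ by an operator supported in $S^{s-2r}$ and use (2.3). $\square$

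For a cube $W$ of side $L$, put
$$N_{\partial W}=\sum_je^{-\mu\partial_W(j)}N_j,\qquad D_{\partial W}=\sum_je^{-\mu\partial_W(j)}D_j .$$
We shall use the elementary facts
$$\partial_W(j)\le\partial_W(i)+|i-j|,\qquad\sum_{j\in\mathbb Z^d}e^{-\mu\partial_W(j)}\le CL^{d-1}.\tag{2.5}$$
By translation, the second bound also holds when $j$ is fixed and the sum is over all cubes of side $L$.

**Lemma 6.** *Let $H=\sum_ih_i$, where $h_i$ is supported in $B(i,3r)$, $\|h_i\|\le2$, and $h_i\psi=h_i^*\psi=0$. Put $H_W=\sum_{i\in W}h_i$. Then $V^*HV\lhd CN$ and, for every cube $W$,*
$$T_{\Lambda\setminus W}(V^*HV)-V^*H_WV\ \lhd\ CN_{\partial W}.$$

**Proof.** By Lemma 4, $\tilde h_i=V^*h_iV$ is concentrated at $i$ with size $C$. It and its adjoint annihilate $1$, so Lemma 5 gives the first claim.

Write $T=T_{\Lambda\setminus W}$ and $X_i=T\tilde h_i-1_W(i)\tilde h_i$. Then $X_i1=X_i^*1=0$. Take $Y$ supported in $B(i,\partial_W(i)-1)$ and within $Ce^{-\mu\partial_W(i)}$ of $\tilde h_i$. If $i\in W$, then $TY=Y$. If $i\notin W$, then $TY=\langle1,Y1\rangle I=\langle1,(Y-\tilde h_i)1\rangle I$. In both cases $\|X_i\|\le Ce^{-\mu\partial_W(i)}$.

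Also $X_i$ is within $Ce^{-\mu s}$ of an operator supported in $B(i,s)$. Using the better of this operator and zero shows that $X_i$ is concentrated at $i$ with size $Ce^{-\mu\partial_W(i)}$, for a smaller $\mu$. Apply Lemma 5 and sum over $i$, using (2.5). $\square$

**Proposition 1.** *Let $H$ be as in Lemma 6, with each $h_i$ self-adjoint and $h_i\Gamma_{B(i,r)}=0$. Let $L\ge2r$ and $\gamma\ge0$, and suppose $\langle f\psi,H(f\psi)\rangle\ge\gamma\,\mathrm{Var}_\pi f$ for all $f\in\mathcal F_{3L}$. Then*
$$H_W+CD_{\partial W}\ge\gamma\,V(I-\Pi_W)V^*\tag{2.6}$$
*for every cube $W$ of side $L$, and*
$$H+(C/L)D\ge\gamma\,(I-\Gamma_\Lambda).\tag{2.7}$$

**Proof.** Note that $h_i(f\psi)=0$ if $f$ does not depend on $x_{B(i,r)}$. Taking a function of one coordinate therefore shows that $\gamma\le C$.

Let $u\perp1$ be a unit vector that depends only on $x_W$, and put $g=Vu$. Corollary 1 gives a function $f$ of $x_{W^+}$ such that $g'=f\psi$ satisfies $\|g'\|\le1$ and $\|g-g'\|\le Ce^{-\mu L}$. Since $g\perp\psi$, we have $\mathrm{Var}_\pi f\ge1-Ce^{-\mu L}$.

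Only $CL^d$ of the $h_i$ act on $g'$, so $\|Hg'\|\le CL^d$. To bound $Hg$, write $u=Y1$ as in Corollary 1. For $i\notin W$,
$$\|h_ig\|=\|[\tilde h_i,Y]1\|\le Ce^{-\mu\partial_W(i)},$$
so $\|Hg\|\le CL^d$ as well. Therefore
$$\langle g,Hg\rangle=\langle g',Hg'\rangle+\langle g-g',Hg+Hg'\rangle\ge\gamma-Ce^{-\mu L}.$$

This bounds from below, on the complement of $1$, the compression of $V^*HV$ to functions of $x_W$. The compression annihilates $1$. Tensoring with the identity gives
$$T_{\Lambda\setminus W}(V^*HV)\ge(\gamma-Ce^{-\mu L})(I-\Pi_W).$$
Now $I-\Pi_W\le\sum_{j\in W}N_j$, and $\partial_W\le L$ on $W$. So Lemma 6 yields
$$V^*H_WV+CN_{\partial W}\ge\gamma(I-\Pi_W).$$
By Corollary 1 and (2.5), $VN_{\partial W}V^*\le CD_{\partial W}$, with a smaller $\mu$ on the right. This proves (2.6).

Sum (2.6) over all cubes of side $L$ and divide by $L^d$. By (2.5), the left side is at most $H+(C/L)D$. The cubes split into $L^d$ tilings, and for each tiling $\sum_W(I-\Pi_W)\ge I-\Pi_\Lambda$. Since $V\Pi_\Lambda V^*=\Gamma_\Lambda$, (2.7) follows. $\square$

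**Proof of Theorem 1.** Take $h_i=K_i'-K_i$. By Lemma 1, Proposition 1 applies with $\gamma=0$. The second statement is then (2.7), together with (2.2).

For the first statement we must remove the sites outside $W^+$ from (2.6). With the constants of (2.6), put
$$X=H_W+C\sum_{j\in W^+}e^{-\mu\partial_W(j)}D_j.$$
The omitted terms have total norm at most $Ce^{-\mu L/2}$, so $X\ge-Ce^{-\mu L/2}I$. But $X$ is self-adjoint and $X\Gamma_{W^+}=0$. Hence, by Lemma 2,
$$X\ge-Ce^{-\mu L/2}(I-\Gamma_{W^+})\ge-Ce^{-\mu L/2}\sum_{j\in W^+}D_j .$$
Since $\partial_W\le L$ on $W^+$, the first statement follows with $\mu/2$ in place of $\mu$. $\square$

### 2.3. Relative efficiency and eigenvalues

For elliptic samplers, define the worst-case relative efficiency and, in the reversible case, the spectral gap by
$$\kappa=\sup_f\frac{v(f,G)}{v(f,G')},\qquad\lambda=\inf_f\frac{\langle f,-Gf\rangle}{\mathrm{Var}_\pi f},$$
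where $f$ ranges over the non-constant elements of $L^2(\pi)$. Thus $G$ is more efficient than $G'$ exactly when $\kappa\le1$. Let $\kappa_L$ and $\lambda_L$ be the same quantities over $\mathcal F_L$. Let $\rho_L$ be the supremum of $\langle f,-G'f\rangle/\langle f,-Gf\rangle$ over the non-constant elements of $\mathcal F_L$.

**Theorem 2.** *Let $G,G'$ be reversible $\theta$-elliptic local samplers of a mixing field. For every $L\ge1$,*
$$\kappa_L\le\kappa\le\Big(1+\frac CL\Big)\kappa_L,\qquad\rho_L\le\kappa\le\Big(1+\frac CL\Big)\rho_L,\qquad\lambda\le\lambda_L\le\Big(1+\frac CL\Big)\lambda .$$

**Proof.** We have $I-K_i\le2(I-\Gamma_{B(i,r)})$. So Lemma 2 gives $c(I-\Gamma_\Lambda)\le\theta D\le-G\le CD$, and likewise for $G'$. Also $\lambda_1\le C$. All the quantities in the theorem therefore lie in $[c,C]$, and it suffices to treat large $L$.

By (2.2) and Lemma 1,
$$\kappa=\sup_f\frac{\langle f,-G'f\rangle}{\langle f,-Gf\rangle},\qquad\rho_L\le\kappa_{L+8r}\le\kappa.\tag{2.8}$$
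Put $t=\rho_{3L}$, and apply (2.7) with $\gamma=0$ and $h_i=\{t(I-K_i)-(I-K_i')\}/(1+t)$. This gives
$$-G'\le-tG+(C/L)D\le-(t+C/L)G .$$
Hence $\kappa\le(1+C/L)\rho_{3L}\le(1+C/L)\kappa_{4L}$.

Next apply (2.7) with $h_i=I-K_i$ and $\gamma=\lambda_{3L}$. This gives $-(1+C/L)G\ge\lambda_{3L}(I-\Gamma_\Lambda)$, that is, $\lambda_{3L}\le(1+C/L)\lambda$. The theorem follows by monotonicity in $L$. $\square$

For finite $\Omega_i$, Corollary 1 and the min-max principle also locate the rest of the spectrum. For every $k$, the $k$th eigenvalue of $-G$ is within constant factors of the $k$th eigenvalue of $N$, the operator for independent sites.

Some mixing condition is needed for the statement on $\lambda$. For the low-temperature Ising model on a square with free boundary and no field, $\lambda\to0$ as the square grows (Martinelli (1999)), while $\lambda_L$ stays bounded below for fixed $L$. The next example shows that the rate for $\kappa$ cannot be improved.

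**Toy example.** Let $\pi$ be uniform on $\{-1,1\}^\Lambda$, with $\Lambda$ a cube of side larger than $L$. Let $F_i$ flip both $x_i$ and its right-hand neighbour, and do nothing if there is no such neighbour. Take
$$K_i=\tfrac12\Gamma_{\{i\}}+\tfrac14(I+F_i),\qquad G'=\tfrac12(1+1/L)G_0.$$
The functions $\prod_{i\in S}x_i$ diagonalize $-G$ and $-G'$, with eigenvalues $\frac12\{|S|+e(S)\}$ and $\frac12(1+1/L)|S|$. Here $e(S)$ counts the horizontal edges of $\Lambda$ with exactly one end in $S$. If $S$ lies in a cube of side $L$, each row that meets $S$ contributes an edge, so $e(S)\ge|S|/L$. Thus $\kappa_L\le1$. But $e(\Lambda)=0$, so $\kappa=1+1/L$.

## 3. Non-Reversible Local Samplers and Their Ordering

An elliptic local sampler is invertible on centred functions, by Lemma 2, and $v(f,G)=2\langle\bar f,(-G)^{-1}\bar f\rangle$ (Bhattacharya (1982)). Without reversibility, the comparison of $\kappa$ with $\kappa_L$ in Theorem 2 fails.

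**Two distant sites.** Let $\pi$ be uniform on $\mathbb Z_3^\Lambda$, and fix sites $j,k$ with $|j-k|\ge L$. At all other sites both samplers make Gibbs updates. At $j$ and $k$ they make a Gibbs update or a shift, with equal probabilities. For $G$ both shifts add one. For $G'$ the shift at $j$ adds one and the shift at $k$ subtracts one.

Both generators are diagonal in the characters. On a character that does not involve both sites, their eigenvalues are equal or conjugate, so $v(f,G)=v(f,G')$ for all $f\in\mathcal F_L$. On $\omega^{x_j-x_k}$, with $\omega$ a primitive cube root of unity, $-G$ has eigenvalue $5/2$ and $-G'$ has eigenvalue $2-\omega$. For the real part $f$ of this character, $v(f,G)/v(f,G')=28/25$.

Locality is restored if the coordinates may lie anywhere. Let $\kappa^{(m)}$ be the supremum of $v(f,G)/v(f,G')$ over the non-constant functions of at most $m$ coordinates.

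**Theorem 3.** *Let $G,G'$ be $\theta$-elliptic local samplers of a mixing field, not necessarily reversible. For every $m\ge1$,*
$$\kappa^{(m)}\le\kappa\le\big(1+Cm^{-1/(7d+2)}\big)\kappa^{(m)}.$$

The proof first replaces each sampler by a sum of operators acting on disjoint cubes. It then reduces the number of cubes by Maurey's sampling argument (Pisier (1981)).

**Proof.** We work on the complement of $1$ in $L^2(\nu)$, where $N\ge I$, and write $\|u\|_*^2=\langle u,N^{-1}u\rangle$. By Corollary 1 and Lemma 6, both $A_1=-V^*GV$ and $A_2=-V^*G'V$ satisfy
$$\langle g,Ag\rangle\ge c\langle g,Ng\rangle,\qquad A\lhd CN.\tag{3.1}$$
For any $A$ satisfying (3.1), the operator $N^{-1/2}AN^{-1/2}$ is bounded and coercive. So, with $g=A^{-1}u$ or $g=(A^*)^{-1}u$, the numbers $\langle u,A^{-1}u\rangle$, $\langle g,Ng\rangle$ and $\|u\|_*^2$ agree up to constant factors. In particular $t=\kappa^{(m)}$ and $\kappa$ lie in $[c,C]$, and we may take $m$ large.

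Let $L$ be the largest integer with $3^dL^{7d+2}\le m$, and put $k=L^{6d+2}$. It suffices to prove
$$Q(u):=\langle u,A_1^{-1}u\rangle-t\langle u,A_2^{-1}u\rangle\le(C/L)\|u\|_*^2 .\tag{3.2}$$

*Step 1: separating the cubes.* Let $\mathcal T$ be one of the $L^d$ translates of the standard tiling by cubes of side $L$, keeping the cubes that meet $\Lambda$. For $A\in\{A_1,A_2\}$ put
$$A^{\mathcal T}=\sum_{W\in\mathcal T}T_{\Lambda\setminus W}A,\qquad B=\sum_{W\in\mathcal T}N_{\partial W},$$
with $\mu$ in $N_{\partial W}$ fixed as in Lemma 6. The operator $T_{\Lambda\setminus W}A$ satisfies (3.1) with $\sum_{j\in W}N_j$ in place of $N$, so $A^{\mathcal T}$ satisfies (3.1). Lemma 6 gives $R:=A-A^{\mathcal T}\lhd CB$. Moreover $B\le CN$, and by (2.5) the average of $B$ over the tilings is at most $(C/L)N$.

Let $g=A^{-1}u$ and $g'=(A^{\mathcal T})^{-1}u$. Then $A^{\mathcal T}(g'-g)=Rg$ and $A(g'-g)=Rg'$. Since $\|Rh\|_*^2\le C\langle h,Bh\rangle$ for every $h$,
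$$\langle g'-g,N(g'-g)\rangle\le C\min\{\langle g,Bg\rangle,\langle g',Bg'\rangle\}.$$
So $\langle g,Bg\rangle$ and $\langle g',Bg'\rangle$ agree up to a constant factor, and the same is true for the adjoints. Also $\langle u,g'-g\rangle=\langle(A^*)^{-1}u,Rg'\rangle$.

Let $\beta(u)$ be the sum of $\langle h,Bh\rangle$ over the four vectors $h$ obtained by applying to $u$ the inverses of $A_1^{\mathcal T}$, $A_2^{\mathcal T}$ and their adjoints. Let $Q^{\mathcal T}$ be the form $Q$ with $A_1^{\mathcal T},A_2^{\mathcal T}$ in place of $A_1,A_2$. The vectors $A^{-1}u$ and $(A^*)^{-1}u$ do not depend on $\mathcal T$, so we have shown that
$$|Q(u)-Q^{\mathcal T}(u)|\le C_1\beta(u),\qquad L^{-d}\sum_{\mathcal T}\beta(u)\le(C/L)\|u\|_*^2 .$$
Put $J=Q^{\mathcal T}-C_1\beta$. Then $J\le Q\le J+2C_1\beta$, and (3.2) will follow by averaging once we prove, for each tiling, that
$$J(u)\le(C/L)\|u\|_*^2 .\tag{3.3}$$

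For a non-empty $\mathcal S\subset\mathcal T$, let $\mathcal H_{\mathcal S}$ be the range of $\prod_{W\in\mathcal S}(I-\Pi_W)\prod_{W\in\mathcal T\setminus\mathcal S}\Pi_W$. These spaces form an orthogonal decomposition that reduces $A_1^{\mathcal T}$, $A_2^{\mathcal T}$, $B$ and $N$. On $\mathcal H_{\mathcal S}$ we have $N\le|\mathcal S|L^d$. So (3.3) follows from
$$|\mathcal S|\,J(u)\le CL^{-d-1}\qquad\text{for unit vectors }u\in\mathcal H_{\mathcal S}.\tag{3.4}$$

*Step 2: at most $k$ cubes.* Let $|\mathcal S|\le k$. By Corollary 1, $Vu$ is within $Ce^{-\mu L}$ of $f\psi$, where $f$ depends on at most $k(3L)^d\le m$ coordinates. We may centre $f$. Then $Q(V^*(f\psi))\le0$ by the definition of $t$. The form $Q$ is bounded by a constant and $k$ is a power of $L$, so
$$|\mathcal S|\,J(u)\le|\mathcal S|\,Q(u)\le Ce^{-\mu L}.\tag{3.5}$$

*Step 3: more than $k$ cubes.* On $\mathcal H_{\mathcal S}$, each $X\in\{A_1^{\mathcal T},A_2^{\mathcal T},B\}$ is a sum over $W\in\mathcal S$ of terms supported in $W$, of norm at most $CL^d$. For $B$, this is seen by grouping the $N_j$ according to the cube that contains $j$. Let $\bar X$ be the average of these terms, and let $\hat X$ be their average over a uniformly chosen subset $\mathcal S'\subset\mathcal S$ of size $k$. For a fixed $g\in\mathcal H_{\mathcal S}$, the variance bound for a sample mean gives
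$$E\|(\bar X-\hat X)g\|^2\le CL^{2d}\|g\|^2/k,\tag{3.6}$$
and likewise for the adjoints.

Form $\bar J$ and $\hat J$ from the barred and hatted operators, as $J$ was formed from the sums. By homogeneity, $\bar J=|\mathcal S|J$. The form $\hat J$ is the restriction of $kJ$ to $\mathcal H_{\mathcal S'}$, tensored with an identity. So $\hat J(u)\le Ce^{-\mu L}$ by (3.5).

On $\mathcal H_{\mathcal S}$, each term of $A^{\mathcal T}$ has quadratic form at least $c\|g\|^2$. Hence $\bar A^{-1}$ and $\hat A^{-1}$ have norm at most $C$. By (3.6), the vector
$$\hat A^{-1}u-\bar A^{-1}u=\hat A^{-1}(\bar A-\hat A)\bar A^{-1}u$$
has expected norm at most $CL^d/\sqrt k$, and the same holds for the adjoints. Using (3.6) for $B$, and $\|\bar B\|,\|\hat B\|\le CL^d$, we obtain
$$E|\bar J(u)-\hat J(u)|\le CL^{2d}/\sqrt k=CL^{-d-1}.$$
This proves (3.4), and the theorem. $\square$

## 4. Deciding the Ordering: From Approximate to Exact

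In this section the samplers are reversible and each $\Omega_i$ has at most $q$ points. Constants may also depend on $q$. The input consists of the tables of $\nu_i$, $e^{-\Phi_i}$, $K_i$ and $K_i'$, and the parameters $d,r,M,a,\theta,q$ are fixed and known.

**Theorem 4.** *For reversible $\theta$-elliptic local samplers of a mixing field, and $0<\epsilon<1$, both $\kappa$ and $\lambda$ can be computed within a factor $1+\epsilon$, deterministically, in $n\exp(C\epsilon^{-d})$ arithmetic operations.*

**Proof.** By Theorem 2 it suffices to approximate $\rho_L$ and $\lambda_L$ for $L=\lceil C/\epsilon\rceil$. At most $nL^d$ cubes $W$ of side $L$ meet $\Lambda$. For a function $f$ of $x_W$,
$$\langle f,-Gf\rangle=\frac12\sum_iE_\pi\sum_yK_i(x,y)\{f(y)-f(x)\}^2,\qquad\mathrm{Var}_\pi f=\min_zE_\pi(f-z)^2 .$$
These involve only expectations of nonnegative functions of $x_S$, where $S=W^{4r}$. So it is enough to know the marginal law of $x_S$ with small relative error.

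Condition on a configuration $\sigma$ outside $S^{L+2r}$, and write the density of $x_S$ as a product of successive single-site conditional densities. Each factor is an average of a full conditional density, which lies in $[c,C]$ and depends only on sites within distance $2r$. By (2.1), changing $\sigma$ multiplies each factor by $1+O(e^{-aL})$. The true marginal is a mixture over $\sigma$, so any single $\sigma$ gives it within a factor $1+O(e^{-\mu L})$.

The conditional law given $\sigma$ is computed by summing over $\exp(CL^d)$ configurations. There remain extreme generalized eigenvalue problems of order at most $q^{L^d}$, with answers bounded by constants. They are solved to the required accuracy by bisection, testing positive semidefiniteness by elimination. $\square$

The same reduction applies to the choice of a sampler. For the weighted Gibbs samplers $-\sum_iw_iD_i$, with $\theta\le w_i\le1$ and $\sum_iw_i$ fixed, the condition $\lambda_L\ge t$ is a system of at most $nL^d$ linear matrix inequalities in $(w,t)$, each of order at most $q^{L^d}$. By Theorem 2, maximizing $t$ gives weights whose spectral gap is within a factor $1+C/L$ of the best in this family.

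### 4.1. A connection with quantum spin chains

The running time in Theorem 4 is unlikely to be improvable to a polynomial in $n$ and $1/\epsilon$. Recall that QMA is the quantum analogue of NP, and contains NP. We use two known facts about a Hermitian operator $H=\sum_{i<n}H_i$ on $(\mathbb C^q)^{\otimes n}$, where $H_i$ acts on factors $i$ and $i+1$ and has polynomially bounded norm. Given $\alpha<\beta$ with $\beta-\alpha$ at least inverse polynomial, the problem is to decide whether the least eigenvalue of $H$ is at most $\alpha$ or at least $\beta$.

- For fixed $q$, this problem is in QMA (Kitaev, Shen and Vyalyi (2002)).
- For $q=12$, it is QMA-complete (Aharonov, Gottesman, Irani and Kempe (2009)).

Jordan, Gosset and Love (2010) transferred QMA-completeness to the least eigenvalue of a symmetric stochastic matrix. The next theorem follows their idea. The additional point is to keep all the updates between neighbours on a line.

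**Theorem 5.** *Let $\pi$ be uniform on $\{1,\dots,25\}^n$. The input is an integer $m$, written in unary, and two reversible $\frac12$-elliptic local samplers whose kernels $K_i,K_i'$ are rational and involve only sites $i$ and $i+1$. It is QMA-complete to decide that $\kappa\ge1+1/m$, under the promise that otherwise $\kappa\le1$.*

**Proof.** The matrix $G'-G$ is symmetric and is a sum of nearest-neighbour terms. If $\kappa\le1$, it is positive semidefinite by (2.8). If $\kappa\ge1+1/m$, then (2.8) gives a centred $f\ne0$ with
$$\langle f,(G'-G)f\rangle\le-\frac1m\langle f,-Gf\rangle\le-\frac1{2m}\|f\|^2 .$$
So the problem is in QMA.

For hardness, take an instance $H$ with $q=12$. After rounding, adding multiples of the identity and dividing by a polynomial, we may assume that the entries have rational real and imaginary parts, that $0\le H_i\le I/n$, and that $0\le\alpha<\beta\le1$ are rational.

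Give each site the space $\mathbb C\oplus\mathbb C^{12}\oplus\mathbb C^{12}$, with summands labelled $0,+,-$. On sites $i$ and $i+1$, define $Z_i$ to be

- $H_i-\beta/(n-1)$ on the labels $(+,+)$;
- the complex conjugate of that matrix on $(-,-)$;
- zero on $(0,0)$;
- the identity when the two labels differ.

Then $\|Z_i\|\le1$, and $Z=\sum_iZ_i$ preserves the string of labels. On a non-constant string, $Z\ge1-\beta\ge0$. On the three constant strings, $Z$ equals $0$, $H-\beta$ and the conjugate of $H-\beta$. So $Z\ge0$ if $H\ge\beta$, while $Z$ has an eigenvalue at most $\alpha-\beta$ if $H$ has one at most $\alpha$.

At each site consider the antilinear map that conjugates coordinates and exchanges the labels $+$ and $-$. Its tensor square commutes with $Z_i$. It fixes the orthonormal basis formed by $e_0$, the vectors $(e_l^++e_l^-)/\sqrt2$ and the vectors $\sqrt{-1}\,(e_l^+-e_l^-)/\sqrt2$. In this basis $Z_i$ is real and symmetric. It is also rational, because it preserves the set of sites labelled $0$, so that the factors $\sqrt2$ occur in pairs.

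Now conjugate, at each site, by the rational reflection that exchanges $e_0$ and $(1,\dots,1)/5$. Each $Z_i$ becomes a rational symmetric matrix of order $625$, with zero row sums and entries in $[-1,1]$.

Take $K_n=K_n'=\Gamma_{\{n\}}$ and, for $i<n$,
$$K_i'=\tfrac12\Gamma_{\{i\}}+\tfrac12\Gamma_{\{i,i+1\}},\qquad K_i=\tfrac12\Gamma_{\{i\}}+\tfrac12\big(\Gamma_{\{i,i+1\}}-Z_i/625\big).$$
On its two sites, $\Gamma_{\{i,i+1\}}$ has all entries equal to $1/625$. So these are symmetric Markov kernels, both samplers are $\frac12$-elliptic, and $G'-G=Z/1250$.

If $H\ge\beta$, then $\kappa\le1$. If $H$ has an eigenvalue at most $\alpha$, then (2.8) and $\|G\|\le2n$ give $\kappa\ge1+(\beta-\alpha)/(2500n)$. $\square$
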